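# Piecewise-Stationary Bandits with Convex Knapsacks: Tight Logarithmic Ratios for Randomly Ordered Regimes of Comparable Duration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study piecewise-stationary Bandits with Knapsacks (Bwk) with $T$ rounds, $K$ arms, $L$ stationary pieces and $d$ resources. The budget is a ball of an *arbitrary* monotone norm. An adversary chooses the change points and the regimes, and the regimes arrive in random order. Reward-consumption ratios are unrestricted, and one piece may exhaust the budget.

Suppose the horizon is known, along with a lower bound $\ell$ on the mean piece length and an upper bound $\gamma\ell$ on every piece length. We obtain a competitive ratio of $O(\gamma\log(2\min\{d,LK\}))$ against the dynamic benchmark. The additive loss is $\tilde O(\sqrt{LKT}+L^2K)$, and the budget must be at least of that order. For constant $\gamma$, the ratio is optimal in the worst case over norms. For norms that are $p$-convex and $q$-concave, with $p>1$ and $q<\infty$, the ratio is independent of $d$, $L$ and $K$.

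Behind these results is a prior-free $O(\log 2d)$-competitive algorithm for fractional online packing under any monotone norm. It needs either random order, or independent requests with one sample of each. It makes no large-budget assumption.

## 1 Introduction

In Bwk (Badanidiyuru et al. (2018)), a decision maker (DM) pulls one arm per round, collects a random reward, and spends random amounts of several limited resources. Zhang and Cheung (2024) consider outcome distributions that are constant between unknown change points. They compete with a dynamic benchmark, which may use a different mixture of arms on each piece. When all means lie in a known range $[\eta_{\min},\eta_{\max}]$, their inventory reserving algorithm has competitive ratio (CR) $O(\log(\eta_{\max}/\eta_{\min}))$ for one resource. It loses a further factor $d$ for $d$ resources. Their lower bound shows that the range is indispensable when an adversary orders the pieces.

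That model has a distinctive feature. A stationary piece is a request that is both *large*, since it can absorb the entire inventory, and *divisible*, since it lasts many rounds. We determine the cost of allocating such requests online when their order is random. We allow any downward-closed convex budget set, or equivalently any monotone norm. This covers separate capacities, pooled capacities, and robust budgets described by exponentially many inequalities.

Work on random-order linear programs gives guarantees in terms of the number of inequalities (Kesselheim et al. (2014)), or additive errors suited to small requests (Agrawal and Devanur (2015)). Work on general downward-closed constraints gives ratios that grow with the number of requests, and takes the feasible family as known in advance (Rubinstein (2016); Zhang (2026)). Kesselheim et al. (2024) seek online packing guarantees that depend on the dimension instead of the number of constraints. Their method, designed for adversarial arrivals, covers symmetric norms, and they show that it cannot cover all monotone norms. To our knowledge, no ratio polylogarithmic in $d$ alone has been published for random-order packing under general monotone norms. Appendix A gives further comparisons.

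**Our contributions.** On **modeling** (Section 2), we replace the value range by random order, and identify a parameter $\kappa\le 2+\ln d$ of the norm that bounds the cost of deciding online. On **algorithm design** (Sections 3.1 and 4.1), we reserve inventory for a new piece by inserting it into random subsets of earlier pieces and averaging its optimal share. On **performance guarantees**, we prove three results.

- With full feedback and fractional decisions, the CR is $O(\min\{\kappa,\log 2LK\})$ in random order. The same holds for independent pieces in any fixed order, given one sample of each (Theorem 3.1 and Corollary 3.2).
- With bandit feedback and hidden change points, the random-order guarantee persists up to a factor $O(\gamma)$ and an additive loss, under Assumptions 2.2 and 4.1 (Theorem 4.2).
- Some norms force a CR of $\Omega(\log d)$ and $\Omega(\log LK)$, even with equal lengths, full feedback and i.i.d. regimes from a known distribution (Theorem 4.3).

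Thus, in the worst case, knowing the distribution of the regimes is worth only a constant factor. The main technical result is an inequality for random subsets, Theorem 3.3.

## 2 Model

### 2.1 Problem formulation

**Problem dynamics.** An adversary fixes change points $0=t_0<t_1<\dots<t_L=T$ and a list of $L$ *regimes*. A regime assigns to each arm $a\in[K]$ a distribution of the outcome $(R(a),C(a))\in[0,1]\times[0,1]^d$. Each piece $l$, of length $\ell_l=t_l-t_{l-1}$, receives one regime, whose means we denote by $(r_l(a),c_l(a))$. Given this assignment, outcomes are independent across rounds.

In round $t$ the DM pulls an arm $a_t$ and sees only its outcome. She may also pull a null arm, whose outcome is zero. She must ensure
$$\Big\|\sum_{t\le T}C_t(a_t)\Big\|\le B\quad\text{with certainty}.$$
The norm is known and *monotone*: if $|z|\le|z'|$ coordinatewise, then $\|z\|\le\|z'\|$. We scale it so that $\|\mathbf 1\|\le1$. Ordinary Bwk is the case of the maximum norm. The dual norm $\|\cdot\|_*$ is also monotone. Inequalities between vectors are coordinatewise.

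**Goal and benchmark.** For a collection $J$ of pieces, define the fluid approximation
$$\mathrm{FA}(J):\quad\max_{x\ge0}\ \sum_{l\in J}\sum_a r_l(a)x_l(a)\quad\text{s.t.}\quad\Big\|\sum_{l\in J}\sum_a c_l(a)x_l(a)\Big\|\le B,\qquad\sum_a x_l(a)\le\ell_l\ \ \forall l\in J.$$
Let $\mathrm{opt}(J)$ be its value and $x^*(J)$ its optimal solution of least Euclidean norm. This solution is unique, so it does not depend on how the pieces are listed. Our benchmark is $\mathrm{OPT}=\mathbb E[\mathrm{opt}([L])]$, where the expectation is over the assignment of regimes. We seek guarantees of the form
$$\mathbb E[\text{reward}]\ge \mathrm{OPT}/\mathrm{CR}-\mathrm{Reg}.$$

**Lemma 2.1.** *No feasible policy has expected reward above $\mathrm{OPT}$, even if it knows the change points and the assignment.*

*Proof.* Fix the assignment, and let $x_l(a)$ be the expected number of pulls of $a$ in piece $l$. By Jensen's inequality $x$ is feasible, and its value is the expected reward. ∎

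### 2.2 Assumptions, limitations and discussions

**Assumption 2.2.** The regimes are assigned to the pieces by a uniformly random permutation. The DM knows $T$, a number $\ell>0$ with $\ell\le T/L$, and an integer $\bar\ell\ge\max_l\ell_l$. We write $\gamma=\bar\ell/\ell$.

This includes regimes drawn i.i.d. from an unknown distribution. The DM is not told $L$ or the change points, and individual pieces may be arbitrarily short.

Our assumptions are incomparable with those of Zhang and Cheung (2024), who allow any order, any lengths and unknown $T$. Once the value range is dropped, some restriction on the sequence is necessary: their Theorem 4.5 makes the CR unbounded even for $d=1$. We do not claim that our dependence on $\gamma$ or our additive loss is optimal. Our absolute constants are large.

The norm enters through one parameter. For a nonnegative random variable $X$, let
$$\mathrm{Ent}(X)=\mathbb E[X\ln X]-\mathbb E[X]\ln\mathbb E[X].$$
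We apply $\mathrm{Ent}$ coordinatewise to vectors, and write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

**Definition 2.3.** The *entropy constant* $\kappa$ of the norm is the least number $\kappa\ge1$ such that every finitely supported random vector $X\ge0$ satisfies
$$\|\mathrm{Ent}(X)\|\le\kappa(\mathbb E\|X\|^2)^{1/2},\qquad\|\mathrm{Ent}(X)\|_*\le\kappa(\mathbb E\|X\|_*^2)^{1/2}.$$

The norm is *$p$-convex and $q$-concave with constant $D$* if all such $X$ satisfy
$$\|(\mathbb EX^p)^{1/p}\|\le D(\mathbb E\|X\|^p)^{1/p},\qquad(\mathbb E\|X\|^q)^{1/q}\le D\|(\mathbb EX^q)^{1/q}\|,$$
where powers of vectors are taken coordinatewise.

**Lemma 2.4.** *(a) Every monotone norm on $\mathbb R^d$ has $\kappa\le2+\ln d$.*

*(b) If the norm is $p$-convex and $q$-concave with constant $D$, where $1<p\le2\le q<\infty$, then $\kappa\le D\max\{p/(p-1),q\}$.*

The proof is in Appendix B.2. By Minkowski's inequality, (b) applies with $D=1$ to weighted $\ell_s$ norms with exponents $s\in[p,q]$, nested to any depth.

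### 2.3 High-level idea of our algorithm

**Averaged insertion.** The DM observes a random set $S$ of pieces. When a new piece $l$ arrives, she draws random subsets $J\subseteq S$ and averages the share that $x^*(J\cup\{l\})$ gives to $l$. By symmetry, these proposals earn a constant fraction of the optimum. The difficulty is feasibility, because no two new pieces ever appear in the same program.

**Leaking the future.** Imagine that $J$ also contained each unseen piece with probability $\beta$. Then $\beta$ times the total proposal would be dominated by an average of feasible solutions, so it would be feasible. We prove that closing this leak increases the norm by only $O(\beta\kappa)$ times a comparable quantity. Taking $\beta$ of order $1/\kappa$ and solving a recursion shows that the actual proposals have norm $O(\kappa B)$ in mean square.

## 3 Full-feedback deterministic outcome setting

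In this section there are $n$ pieces, with $n$ known. Piece $l$ reveals $(\ell_l,r_l,c_l)$ when it arrives. The DM then irrevocably chooses $x_l\ge0$ with $\sum_ax_l(a)\le\ell_l$, and earns and consumes the corresponding means. Lengths are arbitrary. This is fractional online packing with $K$ columns per request.

### 3.1 Sample-based REServing (SRES) algorithm

A random set has *density* $p$ if it contains each index independently with probability $p$. A *$p$-thinning* of a set keeps each member independently with probability $p$. Put
$$\kappa_n=\min\{\kappa,\,2+\ln(nK)\},\qquad C_0=2305,\qquad\Gamma=16C_0^2\kappa_n.$$
Any upper bound on $\kappa_n$, such as $2+\ln\min\{d,nK\}$, may be used in its place.

---
**Algorithm 1** SRES

1. Observe a set $S\subseteq[n]$ of density $3/4$. Allocate nothing to its pieces.
2. For each piece $l\notin S$, in order of arrival:
   - Draw $d^2$ independent $(1/3)$-thinnings $J$ of $S$.
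   - Let the *proposal* $\bar x_l$ be the average of $x_l^*(J\cup\{l\})$ over these draws.
   - Set $x_l=\bar x_l/\Gamma$ if the budget remains satisfied. Otherwise set $x_l=0$.
---

### 3.2 Performance guarantee of SRES

Define the total proposed reward and consumption, and the event that everything fits:
$$V=\sum_{l\notin S}\sum_ar_l(a)\bar x_l(a),\qquad Z=\sum_{l\notin S}\sum_ac_l(a)\bar x_l(a),\qquad\mathcal E=\{\|Z\|\le\Gamma B\}.$$
On $\mathcal E$, every scaled proposal is accepted, whatever the order of arrival.

**Theorem 3.1.** *For every monotone norm and every $n$ pieces,*
$$\mathbb E[V\mathbf 1_{\mathcal E}]\ge\mathrm{opt}([n])/8.$$
*Hence SRES earns at least $\mathrm{opt}([n])/(8\Gamma)$ in expectation, even if the pieces outside $S$ arrive in adversarial order.*

**Corollary 3.2.** *In the setting of this section, a CR of $O(\kappa_n)=O(\log(2\min\{d,nK\}))$ is achievable, with no additive loss, in each of the following cases:*

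*(a) the pieces are arbitrary and arrive in uniformly random order;*

*(b) the pieces are drawn independently from unknown distributions and arrive in any fixed order, and the DM holds one independent sample from each distribution.*

*Proof.* For (a), let $S$ be the first $m\sim\mathrm{Bin}(n,3/4)$ arrivals.

For (b), we use the reduction of Azar et al. (2014). Draw $S$ of density $3/4$. Use the samples at indices in $S$ and the real pieces elsewhere. This hybrid instance is independent of $S$ and has the law of the real instance. ∎

### 3.3 Analysis

The feasibility analysis does not use the optimality of $x^*$. It applies to any rule that divides the budget among the members of a set.

**Theorem 3.3 (Insertion inequality).** *Let vectors $y_l(J)\in\mathbb R_+^d$, for $l\in J\subseteq[n]$, satisfy $\|\sum_{l\in J}y_l(J)\|\le B$ for every $J$. Let $S$ have density $3/4$, and let $J$ be a $(1/3)$-thinning of $S$. Then*
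$$\Big\|\sum_{l\notin S}\mathbb E[y_l(J\cup\{l\})\mid S]\Big\|_{L^2}\le2304\,\kappa B.$$

**A coupling with a leak.** Fix $\mu\in[1/4,1/2]$, $\tau\in(0,1/8]$ and $\beta\in[0,\tau]$. Set
$$\sigma=\frac{\tau}{1-\mu-\tau}\le\frac13,\qquad\theta=\frac{\tau+\beta}{\mu+\tau}\le\frac23.$$
Identify sets with their indicator vectors. Under $\mathbb P_\beta$, the triples $(W_j,S_j,Q_j)$ are independent across $j$. Draw $W_j\sim\mathrm{Bern}(\mu+\tau)$. Given $W_j$, draw $S_j$ and $Q_j$ independently, with these probabilities of being 1:

| | $S_j=1$ | $Q_j=1$ |
|---|---|---|
| $W_j=0$ | $\sigma$ | $\beta/(1-\mu-\tau)$ |
| $W_j=1$ | $1$ | $1-\theta$ |

For every $\beta$, the set $S$ has density $\mu+2\tau$ and $Q$ has density $\mu$. Moreover,
$$\mathbb P_\beta(S_j=0,\ Q_j=1)=(1-\sigma)\beta.\tag{1}$$
At $\beta=0$, the set $Q$ is a thinning of $S$.

**Claim 1.** For every function $H:2^{[n]}\to\mathbb R_+^d$,
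$$\|\mathbb E_0[H(Q)\mid S]\|_{L^2}\le\|\mathbb E_\beta[H(Q)\mid S]\|_{L^2}+\frac{18\kappa\beta}{\tau}\|H(Q)\|_{L^2}.$$

Now define $F(J)=\sum_{l\notin J}y_l(J\cup\{l\})$.

**Claim 2.** Let $\beta>0$, and let $J$ be a $1/(4\mu)$-thinning of $Q$. Then $\|\mathbb E_\beta[F(J)\mid S]\|\le2B/\beta$.

The claims are proved in Appendices C.1 and C.2.

*Proof of Theorem 3.3.* For $t\in(0,1/2]$, let $G_t(S)$ be the mean of $F$ over a $1/(1+4t)$-thinning of $S$. Let $g(t)=\|G_t(S)\|_{L^2}$, where $S$ has density $1/4+t$.

Use the coupling with
$$\mu=\frac14+\frac t2,\qquad\tau=\frac t4,\qquad\beta=\frac{t}{288\kappa},$$
and take $H=G_{t/2}$. Then $\|H(Q)\|_{L^2}=g(t/2)$. Composing thinnings gives $\mathbb E_0[H(Q)\mid S]=G_t(S)$. Also, $\mathbb E_\beta[H(Q)\mid S]$ is the vector in Claim 2. The two claims give $g(t)\le576\kappa B/t+g(t/2)/4$, that is,
$$t\,g(t)\le576\kappa B+\frac12\cdot\frac t2\,g(t/2).$$
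The function $g$ is bounded by $\max_J\|F(J)\|<\infty$. Iterating therefore gives $t\,g(t)\le1152\kappa B$, so $g(1/2)\le2304\kappa B$.

Finally, $l\notin S$ implies $l\notin J$. The vector in the theorem thus lies between $0$ and $G_{1/2}(S)$. ∎

Theorem 3.1 follows by applying Theorem 3.3 to both consumption and reward (Appendix C.3).

## 4 Bandit-feedback stochastic outcome setting

We return to the model of Section 2, under Assumption 2.2.

### 4.1 Sample-based REServing with Probing (SRES-P) algorithm

The DM makes no attempt to detect change points. She acts in short blocks, spaced so far apart that no piece meets two of them. Each block gets its own inventory reserve, which contains the damage from a change inside the block. Define
$$P=\min\{2\bar\ell,T\},\qquad n=\lfloor T/P\rfloor,\qquad w=\lfloor\ell/512\rfloor,\qquad\Lambda=\ln(3(d+1)T^2).$$
If $w<2nK$, she pulls the null arm throughout. Otherwise she sets
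$$N=\Big\lfloor\min\Big\{\sqrt{w/K},\ \frac{w}{2nK}\Big\}\Big\rfloor\ge1,\qquad h=w-KN\ge\frac w2,\qquad\varepsilon=\frac\Lambda N.$$

---
**Algorithm 2** SRES-P

1. Draw $\zeta$ uniformly from $\{0,\dots,P-w\}$, and draw $m\sim\mathrm{Bin}(n,3/4)$. Block $j\in[n]$ consists of the $w$ rounds following round $(j-1)P+\zeta$.
2. Start SRES with $n$ pieces and budget $B/8$, using the first $m$ pieces as $S$.
3. In block $j$:
   - *Probe:* pull each arm $N$ times, and form the empirical means $(\hat r_j,\hat c_j)$.
   - Give the piece $(h,\hat r_j,\hat c_j)$ to SRES, and receive $x_j$.
   - Reserve the inventory vector $b_j=4\sum_ax_j(a)\hat c_j(a)+6\varepsilon w\mathbf 1$.
   - Pull each arm $a$ for $\lfloor x_j(a)\rfloor$ rounds, charging the reserve. Abandon this schedule if a coordinate of the remaining reserve falls below 1.
4. Pull the null arm in all other rounds.
---

### 4.2 Performance guarantee of SRES-P

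Let $\Delta=\Lambda(\sqrt{LKT}+L^2K)$.

**Assumption 4.1.** $B\ge48\Delta$.

**Theorem 4.2.** *There is an absolute constant $C$ such that, under Assumptions 2.2 and 4.1, SRES-P respects the budget with certainty and*
$$\mathbb E\Big[\sum_{t\le T}R_t(a_t)\Big]\ge\frac{\mathrm{OPT}}{C\gamma\min\{\kappa,\,2+\ln(LK)\}}-C\Delta.$$

For constant $\gamma$, the CR is thus $O(\log(2\min\{d,LK\}))$ for every monotone norm. It is $O(1)$ for the norms of Lemma 2.4(b) with fixed $p,q,D$. The additive loss is $o(T)$ when $L^2K\Lambda^2=o(T)$.

### 4.3 Analysis

**Sketch proof of Theorem 4.2.** For most offsets $\zeta$, no probe crosses a change point. The estimated pieces then arrive in random order, so Theorem 3.1 applies directly to them. We never need $x^*$ to be continuous in its input. Few blocks cross a change point, and no block carries more than an $O(1/n)$ share of the optimum in expectation. The estimates need only be accurate within a factor 2 and an additive $\varepsilon$, which gives the square-root term in $\Delta$. The full proof is in Appendix C.4.

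### 4.4 A lower bound on competitive ratio

**Theorem 4.3.** *For every sufficiently large $k$, let $K=8^k$ and $d=k^48^k$. There are a monotone norm on $\mathbb R^d$, a number $b>0$, and a distribution over deterministic regimes with the following property.*

*For any integer $\ell\ge1$, take $L=k$ pieces of length $\ell$, i.i.d. regimes, and budget $B=b\ell$. Then $\mathrm{OPT}\ge T/2$, while every online policy earns at most $65T/k$ in expectation. This holds even if the policy knows the distribution and the change points, sees each regime on arrival, and allocates fractionally.*

*The same conclusion holds for the maximum norm with at most $k^{4k}$ resources.*

The proof is in Appendix C.5. In the first construction, $\kappa$, $\log d$ and $\log LK$ are all $O(k)$. So Corollary 3.2, and Theorem 4.2 with constant $\gamma$, have the optimal worst-case dependence on each of these parameters. Since $\ell$ is arbitrary, a sublinear additive loss does not help. For ordinary Bwk, the theorem gives the lower bounds $\Omega(\log LK)$ and $\Omega(\log d/\log\log d)$.

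## A Comparison with existing literature

### A.1 Linear and convex packing

Convex knapsacks for stationary bandits are due to Agrawal and Devanur (2014). Solving a primal program on past requests together with the current one comes from Kesselheim et al. (2014). For the maximum norm, an $O(\log 2d)$ ratio in Corollary 3.2(a) can be obtained from their large-capacity theorem by shrinking each request. What we add for that norm is the bound $O(\log 2nK)$, valid for any number of resources.

A general monotone norm may need exponentially many inequalities, so a logarithm of their number can be polynomial in $d$. Faw et al. (2026) study sample-based allocation with large budgets. Playing a conditional mean of the offline optimum is the posterior-matching principle of Kesselheim et al. (2026). Our average is over subsets of observed requests and uses no prior.

### A.2 Downward-closed constraints

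For $n$ indivisible items and a known feasible family of rank $r$, Rubinstein (2016) gives $O(\log n\log r)$ secretary and prophet ratios. Zhang (2026) gives tight bounds in this known-family setting. In our setting, consumption vectors are revealed online, and the bound $O(\kappa)$ does not grow with $n$.

Divisibility is essential to Corollary 3.2(b). With indivisible items, Rubinstein and Singla (2026) prove a lower bound of $\Omega((\log n/\log\log n)^2)$, even for known distributions.

### A.3 Noise inequalities

Claim 1 is in the spirit of analyticity estimates for vector-valued noise semigroups (Pisier (1982)) and of reverse hypercontractivity (Mossel et al. (2013)). Differentiating at an intermediate variable is a standard semigroup device. The difficulty here is that the coupling at $\beta=0$ gives zero probability to $(S_j,Q_j)=(0,1)$, because the DM cannot sample unseen pieces. The one-sided inequality in Lemma B.2 handles this.

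## B Auxiliary results

### B.1 Elementary inequalities

**Lemma B.1.** *Let $X\ge0$ be a function of independent finitely supported variables $\xi_1,\dots,\xi_n$. Then*
$$\sum_j\mathrm{Var}\Big(\sqrt{\mathbb E[X\mid\xi_j]}\Big)\le\mathrm{Ent}(X).$$

*Proof.* By homogeneity, assume $\mathbb EX=1$. Put $X_j=\mathbb E[X\mid\xi_j]$. The difference $\mathrm{Ent}(X)-\sum_j\mathrm{Ent}(X_j)$ is the relative entropy of the measure with density $X$ with respect to the product of its marginals. It is therefore nonnegative. Jensen's inequality under the density $X_j$ gives
$$\mathrm{Ent}(X_j)\ge-2\ln\mathbb E\sqrt{X_j}\ge1-\big(\mathbb E\sqrt{X_j}\big)^2=\mathrm{Var}\big(\sqrt{X_j}\big).\qquad∎$$

For a pair $u=(u^0,u^1)$ of nonnegative numbers, write $\psi(u)=(\sqrt{u^1}-\sqrt{u^0})^2$.

**Lemma B.2.** *For nonnegative pairs $u$ and $v$,*
$$(u^1-u^0)(v^1-v^0)\le4\big[v^0\psi(u)+u^1\psi(v)\big].$$

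*Proof.* We may assume that the two differences have the same sign. Put $x=\sqrt{\psi(u)}$, $y=\sqrt{\psi(v)}$, $\alpha=\sqrt{u^1}$ and $\delta=\sqrt{v^0}$. The left side equals $xy(\sqrt{u^0}+\sqrt{u^1})(\sqrt{v^0}+\sqrt{v^1})$.

If both differences are nonnegative, then $x\le\alpha$, and the left side is at most
$$xy\cdot2\alpha(2\delta+y)\le4(\delta x)(\alpha y)+2\alpha^2y^2.$$
If both are nonpositive, then $y\le\delta$, and the left side is at most
$$xy(2\alpha+x)\cdot2\delta\le4(\delta x)(\alpha y)+2\delta^2x^2.$$
In both cases, finish with $4(\delta x)(\alpha y)\le2\delta^2x^2+2\alpha^2y^2$. ∎

**Lemma B.3.** *Let $X$ be a sum of independent $[0,1]$-valued variables. Each of the events $X>2\mathbb EX+\Lambda$ and $X<\mathbb EX/2-\Lambda$ has probability at most $e^{-\Lambda}$.*

*Proof.* Apply Markov's inequality, using $\mathbb Ee^X\le e^{2\mathbb EX}$ and $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. ∎

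### B.2 Proof of Lemma 2.4

(a) Let $\rho=\|X\|_{L^2}$, which we may assume is positive. Put $z_i=\rho/(d\|e_i\|)$, where $e_i$ is the $i$-th unit vector. Then $\|z\|\le\rho$. Since $-s\ln(s/z_i)\le z_i$ for all $s\ge0$,
$$\mathrm{Ent}(X_i)\le\mathbb E[X_i\ln(X_i/z_i)]+z_i.$$
Monotonicity gives $X_i\|e_i\|\le\|X\|$, so $\ln(X_i/z_i)\le\ln d+\|X\|/\rho$. Hence
$$0\le\mathrm{Ent}(X)\le\mathbb E[(\ln d+\|X\|/\rho)X]+z.$$
The right side has norm at most $(\ln d+2)\rho$. The same argument applies to the dual norm.

(b) Let $s=\mathbb EX_i>0$ and $s_p=(\mathbb EX_i^p)^{1/p}$. Jensen's inequality under the density $X_i/s$ gives
$$\mathrm{Ent}(X_i)\le\frac{s}{p-1}\ln\mathbb E[(X_i/s)^p]=\frac{p}{p-1}\,s\ln\frac{s_p}{s}\le\frac{p}{p-1}s_p.$$
By $p$-convexity and $p\le2$, we get $\|\mathrm{Ent}(X)\|\le D\frac p{p-1}\|X\|_{L^2}$.

The dual of a $q$-concave lattice is $q/(q-1)$-convex with the same constant (Lindenstrauss and Tzafriri (1979), Proposition 1.d.4). The same computation therefore gives the constant $Dq$ for the dual norm. ∎

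## C Proofs

### C.1 Proof of Claim 1

**Scalar functions.** Let $\lambda(S)$ and $H(Q)$ be nonnegative scalar functions, and put $\Phi(\beta)=\mathbb E_\beta[\lambda(S)H(Q)]$. Define
$$u=\mathbb E_\beta[\lambda(S)\mid W],\qquad v=\mathbb E_\beta[H(Q)\mid W].$$
For $s\in\{0,1\}$, let $u_j^s$ and $v_j^s$ be the same conditional means with coordinate $j$ of the argument forced to equal $s$. These depend only on $W_{-j}$.

The sets $S$ and $Q$ are independent given $W$. So the mean of $\lambda H$ given $(W_{-j},S_j,Q_j)$ is $u_j^{S_j}v_j^{Q_j}$.

The marginals of $(S_j,Q_j)$ do not depend on $\beta$. By (1), the probabilities of $(0,1)$ and $(1,0)$ increase at rate $1-\sigma$, and those of $(0,0)$ and $(1,1)$ decrease at that rate. The product rule and Lemma B.2 give
$$\begin{aligned}-\Phi'(\beta)&=(1-\sigma)\sum_j\mathbb E_\beta[(u_j^1-u_j^0)(v_j^1-v_j^0)]\\&\le4(1-\sigma)\sum_j\mathbb E_\beta[v_j^0\psi(u_j)+u_j^1\psi(v_j)].\end{aligned}\tag{2}$$

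Given $W$, both $S$ and $Q$ have independent coordinates. Lemma B.1 yields
$$\sigma(1-\sigma)\sum_{j:W_j=0}\psi(u_j)\le\mathrm{Ent}(\lambda\mid W),\qquad\theta(1-\theta)\sum_{j:W_j=1}\psi(v_j)\le\mathrm{Ent}(H\mid W).\tag{3}$$

If $W_j=0$, then $Q_j=0$ with conditional probability at least $2/3$, so $v\ge\frac23v_j^0$. Multiply the first inequality in (3) by $v$ and take expectations. The variable $W_j$ is independent of $(u_j,v_j)$, and $\sigma\,\mathbb P(W_j=0)=\tau$. Therefore
$$\frac{2\tau}3(1-\sigma)\sum_j\mathbb E_\beta[v_j^0\psi(u_j)]\le\mathbb E_\beta[v\,\mathrm{Ent}(\lambda\mid W)].$$

If $W_j=1$, then $u=u_j^1$. Also $\theta(1-\theta)\mathbb P(W_j=1)\ge\tau/3$. Multiplying the second inequality in (3) by $u$ gives
$$\frac\tau3\sum_j\mathbb E_\beta[u_j^1\psi(v_j)]\le\mathbb E_\beta[u\,\mathrm{Ent}(H\mid W)].$$

Substituting both bounds into (2),
$$-\Phi'(\beta)\le\frac6\tau\mathbb E_\beta[v\,\mathrm{Ent}(\lambda\mid W)]+\frac{12}\tau\mathbb E_\beta[u\,\mathrm{Ent}(H\mid W)].\tag{4}$$

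**Vector functions.** Now let $H$ take values in $\mathbb R_+^d$. For a monotone norm, every nonnegative vector has a nonnegative norming functional. So there is $\lambda(S)\in\mathbb R^d_+$ with $\mathbb E\|\lambda(S)\|_*^2\le1$ such that $\Phi(\beta)=\mathbb E_\beta\langle\lambda(S),H(Q)\rangle$ satisfies
$$\Phi(0)=\|\mathbb E_0[H(Q)\mid S]\|_{L^2}.$$

Sum (4) over the $d$ coordinates. By Definition 2.3 and Jensen's inequality, each of $\langle v,\mathrm{Ent}(\lambda\mid W)\rangle$ and $\langle u,\mathrm{Ent}(H\mid W)\rangle$ is at most
$$\kappa\big(\mathbb E_\beta[\|\lambda\|_*^2\mid W]\big)^{1/2}\big(\mathbb E_\beta[\|H\|^2\mid W]\big)^{1/2}.$$
The laws of $S$ and of $Q$ do not depend on $\beta$. The Cauchy–Schwarz inequality therefore gives
$$-\Phi'\le\frac{18\kappa}{\tau}\|H(Q)\|_{L^2}\quad\text{throughout }[0,\tau].$$
Integrate from $0$ to $\beta$, and use $\Phi(\beta)\le\|\mathbb E_\beta[H(Q)\mid S]\|_{L^2}$. ∎

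### C.2 Proof of Claim 2

Given $S$, the coordinates of $J$ are independent. Let $\pi_l=\mathbb P_\beta(l\in J\mid S)$. We have
$$\mathbb P_\beta(Q_l=1\mid S_l=0)=\frac\beta{1-\mu-\tau}\ge\beta,\qquad\mathbb P_\beta(Q_l=1\mid S_l=1)\ge\mu-\beta\ge\beta.$$
Since $1/(4\mu)\ge1/2$, it follows that $\pi_l\ge\beta/2$.

Let $f_l=\mathbb E_\beta[y_l(J\cup\{l\})\mid S]$. The set $J\cup\{l\}$ does not depend on whether $l\in J$. Hence
$$\mathbb E_\beta[F(J)\mid S]=\sum_l(1-\pi_l)f_l\le\frac2\beta\sum_l\pi_lf_l=\frac2\beta\,\mathbb E_\beta\Big[\sum_{l\in J}y_l(J)\,\Big|\,S\Big].$$
The last expectation has norm at most $B$ by convexity. ∎

### C.3 Proof of Theorem 3.1

A $(1/3)$-thinning $J$ of $S$ has density $1/4$. The events $l\notin S$ and $l\in J$ each have probability $1/4$, and each is independent of $J\setminus\{l\}$. So for any family $y$,
$$\mathbb E\sum_{l\notin S}y_l(J\cup\{l\})=\mathbb E\sum_{l\in J}y_l(J).\tag{5}$$
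Write $\mathrm{opt}=\mathrm{opt}([n])$. Applied to rewards, (5) gives
$$\mathbb EV=\mathbb E[\mathrm{opt}(J)]\ge\mathrm{opt}/4,$$
where the inequality follows by restricting $x^*([n])$ to $J$.

**Consumption.** Take $y_l(J)=\sum_ac_l(a)x_l^*(J)(a)$. Theorem 3.3 gives $\|\mathbb E[Z\mid S]\|_{L^2}\le2304\kappa B$.

We can also apply Theorem 3.3 in the space of allocations. Its coordinates are the pairs $(l,a)$ with $c_l(a)\ne0$, and its monotone norm is
$$x\mapsto\Big\|\sum_{l,a}|x_l(a)|\,c_l(a)\Big\|.$$
Here the vector assigned to $l\in J$ is the $l$-th block of $x^*(J)$. The dimension is at most $nK$, so Lemma 2.4(a) applies. The two bounds together give
$$\|\mathbb E[Z\mid S]\|_{L^2}\le2304\kappa_nB.$$

Next we bound the error from using finitely many thinnings. Coordinate $i$ of any feasible consumption vector is at most $B_i=B/\|e_i\|$. The thinnings are independent given $S$, so
$$\mathrm{Var}(Z_i\mid S)\le B_i\,\mathbb E[Z_i\mid S]/d^2.$$
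By (5), $\mathbb EZ_i\le B_i$. The triangle inequality now gives
$$\|Z-\mathbb E[Z\mid S]\|_{L^2}\le\sum_i\|e_i\|B_i/d=B.$$
Thus $\|Z\|_{L^2}\le C_0\kappa_nB$. Markov's inequality gives $\mathbb P(\mathcal E^c)\le(16C_0)^{-2}$.

**Reward.** The rewards in $x^*(J)$ sum to at most $\mathrm{opt}$. Repeat the argument above in dimension one, where the entropy constant is at most 2. This gives $(\mathbb EV^2)^{1/2}\le2C_0\,\mathrm{opt}$. By Cauchy–Schwarz, $\mathbb E[V\mathbf 1_{\mathcal E^c}]\le\mathrm{opt}/8$. Subtracting this from $\mathbb EV$ proves the theorem. ∎

### C.4 Proof of Theorem 4.2

Note that $T\le2nP$, $nw\le T$ and $w\le P/2$. Consecutive blocks are separated by at least $\bar\ell$ rounds, so no piece meets two blocks. The rounds $1,P+1,\dots,(n-1)P+1$ lie in distinct pieces, so $n\le L$.

If $w<2nK$, then $\ell<1024nK$ and
$$\mathrm{OPT}\le T\le4n\gamma\ell\le4096\gamma L^2K.$$
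The guarantee is then trivial. Assume $w\ge2nK$ from now on.

**Feasibility.** Put $\Delta_0=n(KN+6\varepsilon w)$. We have $KN\le\sqrt{Kw}$ and $w/N\le2\sqrt{Kw}+4nK$. Hence $\Delta_0\le24\Delta\le B/2$. No schedule exceeds its reserve. So the total consumption has norm at most $4(B/8)+\Delta_0\le B$.

**Change points.** Let $\mathcal G$ be the event that each probe lies within one piece. Call a block *clean* if it lies within one piece, and let $p_j$ be the probability that block $j$ is not clean. These events depend only on $\zeta$.

There are at least $P/2$ offsets. A given change point splits a block for at most $w$ of them, and splits a probe for at most $KN$ of them. Since $L\le T/\ell\le2nP/\ell$,
$$\sum_jp_j\le\frac{4nw}{\ell}\le\frac n{128},\qquad\mathbb P(\mathcal G^c)\le\frac{4nKN}{\ell}\le\frac12.\tag{6}$$

Condition on any offset in $\mathcal G$. The probed regimes form a uniformly random ordered sample of size $n$, drawn without replacement from the list of $L$ regimes. The estimated pieces are therefore exchangeable. Their joint law with the internal randomness of SRES does not depend on the offset.

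**Proposed reward in clean blocks.** Let $\widehat{\mathrm{opt}}$ be the optimum of the estimated instance with budget $B/8$, and let $A=\mathbb E[\widehat{\mathrm{opt}}\mid\mathcal G]$. Let $V_j$ be the estimated reward of proposal $j$, with $V_j=0$ for $j\le m$. Put $\nu_j=\mathbb E[V_j\mathbf 1_{\mathcal E}\mid\mathcal G]$. Conditioning on the multiset of estimated pieces, Theorem 3.1 gives $\sum_j\nu_j\ge A/8$.

Given $m<j$ and a thinning $J$ of the positions $[m]$, exchangeability shows that $j$ earns at most $A/(|J|+1)$ in $x^*(J\cup\{j\})$, in expectation. Averaged over $m$, the size $|J|$ has law $\mathrm{Bin}(n,1/4)$. Hence
$$\nu_j\le A\,\mathbb E\frac1{|J|+1}\le\frac{4A}n.$$
Together with (6), this gives
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{j\text{ clean}}V_j\mathbf 1_{\mathcal E}\Big]\ge\sum_j(\mathbb P(\mathcal G)-p_j)\nu_j\ge\frac A{16}-\frac A{32}=\frac A{32}.\tag{7}$$

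**Estimation.** Given $\mathcal G$, Lemma B.3 and a union bound show that both statements below hold, except with probability $3nK(d+1)e^{-\Lambda}\le1/T$.

- Every estimate $\hat z$ of a scalar mean $z$ satisfies $z/2-\varepsilon\le\hat z\le2z+\varepsilon$.
- In each clean block, the complete schedule would consume at most twice its mean plus $\Lambda$ of every resource.

When they hold, the complete schedule of a clean block consumes at most
$$4\sum_ax_j(a)\hat c_j(a)+(4\varepsilon h+\Lambda)\mathbf 1\le b_j-\mathbf 1,$$
because $\varepsilon w\ge\Lambda\ge1$. The schedule is therefore never abandoned. Its mean reward is
$$\sum_a\lfloor x_j(a)\rfloor r_j(a)\ge\frac12\sum_ax_j(a)\hat r_j(a)-\varepsilon h-K,$$
where $r_j$ denotes the true means in block $j$. On $\mathcal E$, the sum on the right equals $V_j/\Gamma$.

All reward totals are at most $T$, so the exceptional event costs $O(1)$ in expectation. By (7),
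$$\mathbb E[\text{reward}]\ge\frac A{64\Gamma}-O(\Delta).\tag{8}$$

**The benchmark.** Index the optimal solution of $\mathrm{FA}([L])$ by regimes, and average it over the permutation. The average respects the budget and has value $\mathrm{OPT}$. It uses each regime for at most $T/L$ rounds.

Scale it by $hL/T\le1$ and keep only the probed regimes. Call the result $x'$. It uses at most $h$ rounds per regime. Each regime is probed with probability $n/L$, so the expected true value of $x'$ is $(nh/T)\mathrm{OPT}$. Since $w\ge\ell/1024$,
$$\frac{nh}T\ge\frac w{4P}\ge\frac1{8192\gamma}.$$

When the estimates are accurate, the estimated consumption of $x'$ has norm at most $2B+\varepsilon nh\le3B$. So $x'/24$ is feasible for the estimated instance. The estimated value of $x'$ is at least half its true value minus $\varepsilon nh$. Thus
$$A\ge\frac{\mathrm{OPT}}{48\cdot8192\,\gamma}-O(\Delta).$$
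Substitute this into (8), and use $\Gamma=O(\min\{\kappa,2+\ln(LK)\})$. ∎

### C.5 Proof of Theorem 4.3

As in the adversarial packing lower bounds of Buchbinder and Naor (2009), later arrivals determine which constraint penalizes the earlier decisions. Here the arrivals are independent.

**A binary matrix.** Let $M=k^4$, and call the elements of $[M]$ *labels*. We choose bits $a(\omega)$, for arms $a$ and labels $\omega$, with two properties.

1. Each arm has $a(\omega)=1$ for at least $(1-1/k)M/2$ labels.
2. For any $j\le2k$ distinct labels and any bit pattern on them, the fraction of arms with that pattern lies in $[2^{-j-1},2^{-j+1}]$.

With independent fair bits, Hoeffding's and Chernoff's inequalities bound the two failure probabilities by $8^ke^{-k^2/2}$ and $2(2M+1)^{2k}e^{-2^k/8}$. Both tend to zero, so such a matrix exists for large $k$.

**The instance.** There is one resource for each pair $(\omega,a)$. In regime $\omega$, arm $a$ earns 1 and consumes one unit of resource $(\omega,a)$. The regimes $\omega_1,\dots,\omega_k$ are i.i.d. uniform labels.

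For each tuple $s=(s_1,\dots,s_k)$ of distinct labels, define
$$\varphi_s(z)=\sum_{j=1}^k\sum_a|z_{s_j,a}|\prod_{i>j}2a(s_i).$$
Let $D_0=\max_s\varphi_s(\mathbf 1)$, $\|z\|=\max_s\varphi_s(z)/D_0$ and $B=4\ell/D_0$. By property 1, each coordinate has a positive coefficient in some $\varphi_s$, so this is a monotone norm. Feasibility means that $\varphi_s(z)\le4\ell$ for all $s$.

**The benchmark.** The realized labels are distinct with probability at least $1-1/(2k^2)$. In that case, spread every piece uniformly over the arms that vanish on all $k$ realized labels. This earns $T$.

The $j$-th term of $\varphi_s$ is zero unless $s_j$ is realized and no later $s_i$ is realized. At most one index $j$ qualifies. By property 2, its term is at most
$$\ell\,2^{k-j}\,\frac{2^{-k-(k-j)+1}}{2^{-k-1}}=4\ell.$$
The solution is feasible, so $\mathrm{OPT}\ge T/2$.

**Online policies.** Let $x_j(a)$ be the policy's allocation in piece $j$, and let $\mathcal D_j$ be the event that $\omega_1,\dots,\omega_j$ are distinct. On $\mathcal D_k$, the constraint for $s=(\omega_1,\dots,\omega_k)$ applies. Hence, in every realization,
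$$\mathbf 1_{\mathcal D_k}\sum_{j,a}x_j(a)\prod_{i>j}2a(\omega_i)\le4\ell.\tag{9}$$

The allocation $x_j$ is independent of the later labels. By property 1, given the earlier labels, each later label is new and has $a(\omega_i)=1$ with probability at least
$$\frac{1-1/k}2-\frac kM\ge\frac{1-2/k}2.$$
For $k\ge4$ we have $(1-2/k)^k\ge1/16$. Taking expectations in (9) gives
$$\mathbb E\sum_{j,a}\mathbf 1_{\mathcal D_j}x_j(a)\le64\ell.$$
The pieces for which $\mathcal D_j$ fails contribute at most $T/(2k^2)\le\ell$ in expectation. The expected reward is therefore at most $65\ell=65T/k$.

**The maximum norm.** Make each tuple $s$ a resource. In regime $\omega$, let arm $a$ consume $2^{1-k}\varphi_s(e_{\omega,a})\in[0,1]$ units of resource $s$, and set $B=2^{3-k}\ell$. There are at most $k^{4k}$ resources, and the feasible allocations are unchanged. ∎
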